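# Optimal weighting and the limits of closed testing on multiple quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariate effect can be tested at $K$ quantile levels, with familywise error control, by closing a family of quadratic forms in regression rank-scores. We study how large an effect must be for such a procedure to detect it, allowing a separate weighting matrix for every intersection hypothesis. For Gaussian scores with any covariance, a square-root weighting is optimal within a factor of order $\log K$. On increasingly fine grids of a continuous process, it is optimal in the limit within an additive constant. For rank-scores at equally spaced levels, the smallest detectable effect lies asymptotically between $\frac{2}{3\pi}\log K$ and $\frac1\pi\log K$. For unimodal or piecewise monotone effects, its exact order is $(\log K\log\log K)^{1/2}$. Hence no choice of weights matches the Bonferroni correction on fine grids, and the weights in current use can lose all their power. Finally, a simultaneous band attains the exact limiting minimax power among all procedures that control the familywise error rate.

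## 1 Introduction

A treatment may leave the centre of a response distribution unchanged while moving one of its tails. Analysts therefore fit quantile regressions at several levels and report those at which the covariate matters. Such a report needs control of the familywise error rate (FWER), and only closed testing procedures are admissible for this purpose (Marcus et al., 1976; Goeman et al., 2021). That result does not say which local tests should be closed.

De Santis et al. (2025) close quadratic forms in the rank-scores of Gutenbrunner and Jurečková (1992). Their class includes the inverse-covariance statistic, also used by Song et al. (2017). In simulations with at most nine levels, they find that identity weights usually outperform the Bonferroni and Holm corrections. They leave open the choice of an optimal weighting matrix, taking into account both multiplicity and priorities among quantiles.

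Optimal weights are known for a single global test. Goeman et al. (2006) maximize average local power, and Jiang and Wang (2026) minimize the worst power loss over a family of quantile effects. Closure is harder, because one rejection requires $2^{K-1}$ local tests to reject together. Its cost is recognized (Romano et al., 2011; Henning and Westfall, 2015) and has been analysed for averages of $p$-values under equicorrelation (Tian et al., 2023). We know of no power bound that covers all weighting matrices.

We obtain such bounds for an arbitrary covariance, together with weights that nearly attain them. For $K$ equally spaced quantiles, the smallest effect that is detected regardless of the other effects behaves as follows.

| Procedure | Arbitrary effects | Piecewise monotone effects |
|---|---|---|
| Best weighting matrices | order $\log K$ | order $(\log K\log\log K)^{1/2}$ |
| Bonferroni or Holm | $O\{(\log K)^{1/2}\}$ | $O\{(\log K)^{1/2}\}$ |
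| Simultaneous band | $O(1)$ | $O(1)$ |

We also show that the band is exactly minimax in the limit, with no restriction on its competitors. Earlier optimality results concern monotone procedures (Lehmann et al., 2005), oracle thresholds under sparsity (Meinshausen et al., 2011), exchangeable hypotheses (Rosset et al., 2022), or comparisons among bands (Montiel Olea and Plagborg-Møller, 2019).

Sections 2 and 3 define the problem. Section 4 treats a general covariance, and Section 5 gives the rates for rank-scores. Section 6 examines the weights in current use. Section 7 proves the minimax property of the band, and Section 8 discusses the scope of the results.

## 2 Setting

Consider the linear quantile model
$$Q_{Y_i\mid x_i,z_i}(\tau)=x_i\beta(\tau)+z_i^\top\gamma+F^{-1}(\tau),$$
the hypotheses $H_j:\beta(\tau_j)=0$ for $j\in\mathcal K=\{1,\dots,K\}$, and local alternatives $\beta(\tau)=n^{-1/2}h(\tau)$. Under standard conditions, the normalized vector of rank-score statistics converges in distribution to $N(g,\Delta)$, where
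$$\Delta_{jk}=\min(\tau_j,\tau_k)-\tau_j\tau_k,\qquad g_j=V^{1/2}f\{F^{-1}(\tau_j)\}\,h(\tau_j).$$
Here $f=F'$, and $V$ is the limiting residual variance of $x$ given $z$; see Koenker and Machado (1999) and Jiang and Wang (2026, equation 1). Every $g\in\mathbb R^K$ arises from a smooth $h$. The matrix $\Delta$ is the covariance of a Brownian bridge $W$ at the chosen levels.

All our results concern this limit experiment, so $n$ tends to infinity before $K$ does. We allow a general covariance and observe
$$S=g+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma),\qquad H_j:g_j=0,$$
where $\Sigma$ is known and positive definite. Put $\sigma^2=\max_j\Sigma_{jj}$. Priorities among quantiles are handled by dividing each $S_j$ by the effect size of interest at that level, which only changes $\Sigma$.

We fix a significance level $\alpha$ and a type II error probability $\alpha'$, both in $(0,0.3]$. The letter $A$ denotes a positive constant that may change between occurrences and never depends on $K$ or $\Sigma$. We write $\Phi$ for the standard normal distribution function and $\preceq$ for the positive semidefinite order.

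## 3 Closed testing with weighted local tests

A *quadratic closed test* $\psi$ assigns to every nonempty $\mathcal C\subseteq\mathcal K$ a positive semidefinite matrix $B_{\mathcal C}$ and a number $c_{\mathcal C}$ such that $\mathrm{pr}(\varepsilon_{\mathcal C}^\top B_{\mathcal C}\varepsilon_{\mathcal C}>c_{\mathcal C})\le\alpha$. It rejects $H_j$ when
$$T_{\mathcal C}=S_{\mathcal C}^\top B_{\mathcal C}S_{\mathcal C}>c_{\mathcal C}\qquad\text{for all }\mathcal C\ni j.$$
The matrices need not be related to one another. Whenever we specify them, $c_{\mathcal C}$ is the exact null quantile.

The *detection radius* over a class $\mathcal G\subseteq\mathbb R^K$ is
$$\rho(\psi,\mathcal G)=\inf\{\rho:\ \mathrm{pr}_g(\psi\text{ rejects }H_j)\ge1-\alpha'\text{ for all }j\text{ and }g\in\mathcal G\text{ with }|g_j|\ge\rho\}.$$
Let $\rho^*(\mathcal G)$ be its infimum over quadratic closed tests. We omit $\mathcal G$ when it equals $\mathbb R^K$.

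The proofs use four published facts.

**(F1)** A positive semidefinite quadratic form $Q$ in a centred Gaussian vector satisfies $\mathrm{pr}(Q\ge EQ)\ge\mathrm{pr}(\chi^2_1\ge1)>0.31$ (Roosta-Khorasani et al., 2015). Therefore
$$c_{\mathcal C}\ge\operatorname{tr}(B_{\mathcal C}\Sigma_{\mathcal C}).\tag{1}$$

**(F2)** If such a form is nonzero, then $\mathrm{pr}\{|Q-c|\le\eta(\operatorname{var}Q)^{1/2}\}\le A\eta^{1/2}$ for all $c$ and $\eta>0$ (Carbery and Wright, 2001).

**(F3)** If $\sum_{i=1}^m v_iv_i^\top=I_k$, then some $\lfloor k/4\rfloor$ of the vectors have a Gram matrix with least eigenvalue at least $k/(4m)$ (Spielman and Srivastava, 2012).

**(F4)** For a centred Gaussian vector $X$, put $\Psi(u)=\mathrm{pr}(|X_b|\le u_b\text{ for all }b)$. Every translate of this box has probability at most $\Psi(u)$ (Anderson, 1955). The function $\Phi^{-1}\circ\Psi$ is concave where $\Psi>0$ (Ehrhard, 1983).

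## 4 Square-root weighting

For a probability vector $\mu$, let $D_\mu=\operatorname{diag}(\mu)$, and define
$$\Gamma(\Sigma)=\max_\mu\ \operatorname{tr}\{(D_\mu^{1/2}\Sigma D_\mu^{1/2})^{1/2}\}.$$
Restricting the support of $\mu$ shows that $\Gamma(\Sigma)\ge\sigma$ and $\Gamma(\Sigma)\ge\Gamma(\Sigma_{\mathcal C})$. This quantity is a factorization norm from differential privacy (Edmonds et al., 2020). The following optimality condition is known in that literature (Denisov et al., 2022), and we prove it for completeness.

**Lemma 1.** *There are a probability vector $\mu$ and a positive definite matrix $P=P(\Sigma)$ such that $PD_\mu P=\Sigma$ and $P_{jj}=\Gamma(\Sigma)$ for every $j$.*

*Proof.* The objective equals $\operatorname{tr}\{(\Sigma^{1/2}D_\mu\Sigma^{1/2})^{1/2}\}$. If $\mu$ has a zero entry, mix it with the uniform vector in proportion $t$. A zero eigenvalue then contributes a gain of order $t^{1/2}$, while the others lose $O(t)$. A maximizer thus has full support.

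Put $H=(D_\mu^{1/2}\Sigma D_\mu^{1/2})^{1/2}$. Then
$$\partial\operatorname{tr}H/\partial\mu_j=\tfrac12\operatorname{tr}(H^{-1}\partial H^2/\partial\mu_j)=H_{jj}/(2\mu_j).$$
These derivatives coincide at the maximizer, so $H_{jj}=\Gamma(\Sigma)\mu_j$. Take $P=D_\mu^{-1/2}HD_\mu^{-1/2}$. ∎

The columns $y^1,\dots,y^K$ of $P$ therefore satisfy
$$\sum_j\mu_j\,y^j(y^j)^\top=\Sigma,\qquad y^j_j=\|y^j\|_\infty=\Gamma(\Sigma).\tag{2}$$
We call $B_{\mathcal C}=P(\Sigma_{\mathcal C})^{-1}$ the *square-root weighting*. When the maximizing $\mu$ is uniform, it is proportional to $\Sigma_{\mathcal C}^{-1/2}$. Its guarantee follows from the projection argument of Scheffé (1953).

**Theorem 1.** *The closed test with square-root weighting rejects $H_j$ whenever $|S_j|>\Gamma(\Sigma)+\sigma(2\alpha)^{-1/2}$. Its detection radius is at most $\Gamma(\Sigma)+A\sigma$. Conversely, every quadratic closed test retains some $H_j$ at a sample point with $S_j=\Gamma(\Sigma)$.*

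*Proof.* Apply Lemma 1 to $\Sigma_{\mathcal C}$, and write $\Gamma=\Gamma(\Sigma)$. The null mean of $T_{\mathcal C}$ is $\operatorname{tr}(D_\mu P)\le\Gamma$. Its null variance is $2\operatorname{tr}(D_\mu\Sigma_{\mathcal C})\le2\sigma^2$. By Chebyshev's inequality, $c_{\mathcal C}\le\Gamma+\sigma(2/\alpha)^{1/2}$.

For $j\in\mathcal C$, the Cauchy–Schwarz inequality gives $S_j^2\le P_{jj}T_{\mathcal C}\le\Gamma T_{\mathcal C}$. The first two claims follow. For the last, (1) and (2) give $\sum_j\mu_j(y^j)^\top B_{\mathcal K}y^j\le c_{\mathcal K}$, so the global test accepts at some $y^j$. ∎

The last claim does not yet bound power, because the offending sample point might be very improbable. We give two ways of finding an accepted intersection with substantial probability. The first removes the coordinates where the noise is large, which leaves room below the critical value for a signal.

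**Lemma 2.** *Suppose $\varepsilon=\sum_a\xi_av_a+\varepsilon^\circ$, where the $\xi_a$ are independent standard normal variables and $\varepsilon^\circ$ is an independent centred Gaussian vector. Suppose each coordinate is nonzero in at most $L$ of the vectors $v_a$. Let the pair $(g,J)$ be random and independent of the noise, with $E(gg^\top)\preceq s^2\sum_av_av_a^\top$. For $t>0$, put $q=\mathrm{pr}(|\xi_a|>t)$. Then every quadratic closed test rejects $H_J$ with probability at most*
$$\alpha+Lq+\frac{s^2}{qt^2}+A(q^{1/2}+s^2)^{1/5}.$$

*Proof.* Let $\mathcal A=\{a:|\xi_a|>t\}$. Let $\mathcal C$ consist of the coordinates at which all $v_a$ with $a\in\mathcal A$ vanish. Then $\mathrm{pr}(J\notin\mathcal C)\le Lq$. It remains to bound $\mathrm{pr}(T_{\mathcal C}>c_{\mathcal C}\mid\mathcal A)$, and we may assume that $B=B_{\mathcal C}\ne0$.

With $\mathcal C$ held fixed, represent $N(0,\Sigma_{\mathcal C})$ as the law of $UX$. Here $X$ is standard normal, and the columns of $U$ include the restrictions of the $v_a$. Obtain $\tilde X$ by resampling each coordinate $X_a$ attached to a $v_a$ until $|X_a|\le t$. The vectors indexed by $\mathcal A$ vanish on $\mathcal C$, so the conditional law of $\varepsilon_{\mathcal C}$ is that of $U\tilde X$.

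A truncated coordinate has variance $1-\delta$, where $\delta=2t\Phi'(t)/(1-q)\ge qt^2$. Put $\Omega=U^\top BU$ and $b=\sum_av_{a,\mathcal C}^\top Bv_{a,\mathcal C}$. Then
$$\tilde X^\top\Omega\tilde X=X^\top\Omega X-\delta b+R_1,\qquad ER_1=0.$$
The variables $\tilde X_k\tilde X_l-X_kX_l$, for $k\le l$, are uncorrelated by independence and sign symmetry. Each has a bounded fourth moment and is nonzero with probability at most $2q$. Hence $ER_1^2\le Aq^{1/2}\operatorname{tr}\Omega^2$.

The cross term $R_2=2g_{\mathcal C}^\top BU\tilde X$ satisfies $ER_2^2\le4s^2\operatorname{tr}\Omega^2$. By Markov's inequality, $g_{\mathcal C}^\top Bg_{\mathcal C}\le\delta b$ except with probability $s^2/\delta$. Outside that event,
$$T_{\mathcal C}\le X^\top\Omega X+R_1+R_2.$$
The first term has the null law. Split according to whether $|R_1+R_2|\le\eta(\operatorname{tr}\Omega^2)^{1/2}$. By (F2), the rejection probability is at most
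$$\alpha+s^2/\delta+A\eta^{1/2}+A(q^{1/2}+s^2)\eta^{-2}.$$
Take $\eta=(q^{1/2}+s^2)^{2/5}$. ∎

We combine this lemma with restricted invertibility, used as in the discrepancy bounds of Nikolov and Talwar (2015).

**Theorem 2.** *Let $\mu$ be any probability vector, and let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $D_\mu^{1/2}\Sigma D_\mu^{1/2}$. Then $\rho^*\ge A^{-1}\max_kk\lambda_k^{1/2}$. In particular, for every covariance matrix,*
$$\frac{\Gamma(\Sigma)}{A(1+\log K)}\le\rho^*\le\Gamma(\Sigma)+A\sigma.$$

*Proof.* Suppose first that $\Sigma_{\mathcal C_0}\succeq dI$ for some $\mathcal C_0$. A rejection by the full procedure implies a rejection by its restriction to $\mathcal C_0$. Apply Lemma 2 there, with $v_a=d^{1/2}e_a$, $L=1$, $J$ uniform and $g=s(d|\mathcal C_0|)^{1/2}e_J$, where the $e_a$ are unit vectors. Choosing the constant $t$ large and then $s$ small makes the bound less than $0.7$. Thus
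$$\rho^*\ge s(d|\mathcal C_0|)^{1/2}.\tag{3}$$
A singleton gives $\rho^*\ge s\sigma$. This covers $k\le3$, since $\lambda_1\le\sigma^2$.

Let $k\ge4$. By continuity, assume that $\mu_i=n_i/m$ with positive integers $n_i$. Let $u_i$ be the $i$th row of the matrix of the leading $k$ orthonormal eigenvectors, divided by $\mu_i^{1/2}$. Then $\sum_i\mu_iu_iu_i^\top=I_k$ and $\Sigma\succeq\lambda_k(u_i^\top u_j)_{ij}$.

Apply (F3) to the list containing $n_i$ copies of $m^{-1/2}u_i$. The selected vectors are linearly independent, so their indices are distinct. They form a set with $|\mathcal C_0|\ge k/8$ and $\Sigma_{\mathcal C_0}\succeq(k\lambda_k/4)I$. Now use (3). The final display follows from $\sum_k\lambda_k^{1/2}\le(1+\log K)\max_kk\lambda_k^{1/2}$ and Theorem 1. ∎

The second method applies when each hypothesis has many close neighbours. If their effects are varied enough, some subset of the observed scores reproduces one of the accepted points in (2). Given $m$ disjoint clusters of indices, a *transversal* is a set with one index from each cluster.

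**Lemma 3.** *Let $0<\kappa\le0.01$. Suppose $\mathcal K$ contains $m$ disjoint clusters of size at least $M$, and that $\Sigma_{\mathcal C}\succeq\Sigma_0$ for every transversal. Let $\lambda>0$ be the least eigenvalue of $\Sigma_0$, and suppose $\Gamma_0=\Gamma(\Sigma_0)\ge2\sigma/3$. Choose $R$ with $\mathrm{pr}(\Gamma_0+\lambda^{1/2}+\|\varepsilon\|_\infty>R)\le\kappa$. There is a constant $A_\kappa$ such that*
$$M\ge A_\kappa R\lambda^{-1/2}\log(2m)\quad\Longrightarrow\quad\rho^*\ge(1-2\kappa)\Gamma_0.$$

*Proof.* Fix a quadratic closed test. Put $\|x\|_{\mathcal C}^2=x^\top B_{\mathcal C}x/c_{\mathcal C}$, read as zero if $B_{\mathcal C}=0$. Take $\mu$ and $y^1,\dots,y^m$ from (2), applied to $\Sigma_0$. Set $\eta^2=\lambda\kappa^3/2$ and $\ell=\lceil2\kappa^{-1}\log(1/\kappa)\rceil$.

We first choose the hypothesis. Draw a cluster $b$ from $\mu$ and an index $j$ uniformly from it. In every other cluster, draw uniformly $\ell$ disjoint numbered parts of size $\lfloor M/\ell\rfloor$.

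Given these choices, run $\ell$ independent trials. Trial $k$ completes $j$ to a transversal $\mathcal C_k$ by sampling uniformly from part $k$ of each other cluster. It also draws a vector $\zeta_k$ whose $b$th entry is zero and whose other entries are independent and uniform on $[-\eta,\eta]$. Call the trial good if
$$\|y^b\|_{\mathcal C_k}\le1+\kappa,\qquad\|\zeta_k\|_{\mathcal C_k}\le\kappa.$$

Unconditionally, $\mathcal C_k$ is a uniform transversal independent of $b$. By (1) and (2), $E\|y^b\|_{\mathcal C_k}^2\le1$ and $E\|\zeta_k\|_{\mathcal C_k}^2\le\eta^2/\lambda$. A trial is therefore good with probability at least $1-(1+\kappa)^{-2}-\kappa/2\ge\kappa/2$. We can thus fix $b$, $j$ and the parts so that the conditional probabilities of being good sum to at least $\ell\kappa/2$. All trials then fail with probability at most $\kappa$.

We next choose the effects. Set $g_j=\rho=(1-2\kappa)\Gamma_0$, and let the other $g_i$ be independent and uniform on $[-R,R]$. Condition on a noise vector with $\Gamma_0+\lambda^{1/2}+\|\varepsilon\|_\infty\le R$ and $|S_j|\le\rho$. Put $\theta=S_j/\Gamma_0$.

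Say that an index $i$ in a cluster $a\ne b$ matches if $|S_i-\theta y^b_a|\le\eta$. Matches occur independently with probability $\eta/R$, and the error of a match is uniform on $[-\eta,\eta]$. Some part has no match with probability at most $m\ell\exp(-\lfloor M/\ell\rfloor\eta/R)$, which is at most $\kappa$ for large $A_\kappa$.

If every part has a match, select one uniformly from each. This produces exactly the trials described above, with $S_{\mathcal C_k}=\theta y^b+\zeta_k$. In a good trial,
$$\|S_{\mathcal C_k}\|_{\mathcal C_k}\le(1-2\kappa)(1+\kappa)+\kappa\le1,$$
so $H_j$ is retained. Since $\rho\ge\sigma/2$, the average rejection probability is at most
$$\mathrm{pr}(|\rho+\varepsilon_j|>\rho)+3\kappa\le\tfrac12+\Phi(-1)+0.03<0.7.$$
The same bound holds for some fixed $g$ with $g_j=\rho$. ∎

**Theorem 3.** *Let the noise be a continuous centred Gaussian process on a compact box in $\mathbb R^d$, with nonsingular finite-dimensional laws and largest variance $\sigma^2$. Let $\Gamma_\infty\le\infty$ be the supremum of $\Gamma$ over its finite-dimensional covariances. Along any sequence of grids whose mesh tends to zero,*
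$$\Gamma_\infty\le\liminf\rho^*\le\limsup\rho^*\le\Gamma_\infty+A\sigma,$$
*and the square-root weighting satisfies the upper bound.*

*Proof.* Theorem 1 gives the upper bound. Fix $m$ points, including one of largest variance, and let $\Sigma_0$ be $1-\kappa$ times their covariance. Form clusters from the grid points in small fixed neighbourhoods of these points. By continuity, every transversal has covariance at least $\Sigma_0$. The cluster sizes diverge while $R$ and $\lambda$ stay fixed, so Lemma 3 eventually applies. Let $\kappa\to0$ and take the supremum over the chosen points. ∎

## 5 Optimal weighting for the rank-score test

We now take $\Sigma=\Delta$ and $\tau_j=j/N$, where $N=K+1$. Since $\sigma\le1/2$, the Bonferroni and Holm procedures have detection radius at most $(\frac12\log K)^{1/2}+A$.

**Theorem 4.** *As $K\to\infty$,*
$$\Big\{\frac2{3\pi}-o(1)\Big\}\log K\le\rho^*\le\frac1\pi\log K+A.$$
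*The upper bound holds for the square-root weighting and for the explicit choice $B_{\mathcal C}=\{(\Delta^{1/2})_{\mathcal C}\}^{-1}$.*

*Proof.* The matrix $\Delta^{-1}$ is $N$ times the tridiagonal matrix with entries $(-1,2,-1)$. Its eigenvalues are $4N\sin^2\{\pi k/(2N)\}$, with eigenvectors $(2/N)^{1/2}\sin(\pi jk/N)$. Using $1/\sin x=1/x+O(1)$ on $(0,\pi/2]$, we get
$$N^{-1/2}\operatorname{tr}\Delta^{1/2}=\frac{\log K}\pi+O(1),\tag{4}$$
$$N^{1/2}(\Delta^{1/2})_{jj}=\sum_{k=1}^K\frac{1-\cos(2\pi jk/N)}{\pi k}+O(1)\le\frac{\log K}\pi+A.\tag{5}$$
The last step uses Young's inequality $\sum_{k\le K}k^{-1}\cos kx\ge-1$.

Uniform $\mu$ and (4) bound $\Gamma(\Delta)$ from below. For a bound from above, average the inequalities $\Gamma(\Delta)^2\le(\Delta^{1/2})_{jj}(y^j)^\top\Delta^{-1/2}y^j$ using (2). Together these give
$$\Gamma(\Delta)=\pi^{-1}\log K+O(1),\tag{6}$$
the analogue of a known estimate for partial sums (Henzinger et al., 2023). Theorem 1 now gives the upper bound.

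For the explicit weights, $T_{\mathcal C}\le T_{\mathcal K}$, so $c_{\mathcal C}\le\operatorname{tr}\Delta^{1/2}+(2\operatorname{tr}\Delta/\alpha)^{1/2}$. Also $S_j^2\le(\Delta^{1/2})_{jj}T_{\mathcal C}$ and $\operatorname{tr}\Delta\le N$. The same bound follows from (4) and (5).

For the lower bound, put $m=\lfloor K^{2/3}/\log^2K\rfloor$. For $a=1,\dots,m$, let cluster $a$ contain the levels in $[a/(m+1),(a+\kappa)/(m+1)]$. Its size is of order $K^{1/3}\log^2K$. For a transversal with levels $t_1<\dots<t_m$,
$$x^\top\Delta_{\mathcal C}^{-1}x=\sum_{a=0}^m\frac{(x_{a+1}-x_a)^2}{t_{a+1}-t_a},\tag{7}$$
where $t_0=0$, $t_{m+1}=1$ and $x_0=x_{m+1}=0$.

All spacings are at least $(1-\kappa)/(m+1)$. We may therefore take $\Sigma_0$ to be $1-\kappa$ times the bridge covariance on $m$ equally spaced levels. Then $\lambda^{-1}=O(m)$ and $R=O(\log K)$, so Lemma 3 needs clusters of size only $O(K^{1/3}\log K)$. Apply (6) with $m$ in place of $K$, and let $\kappa\to0$. ∎

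This lower bound uses oscillating effects, which an analyst might be willing to exclude. Let $\mathcal G_r$ contain the vectors for which $(0,g_1,\dots,g_K,0)$ has at most $r$ monotone runs. Thus $\mathcal G_2$ is the class of unimodal effects. With normal errors, $\mathcal G_3$ contains all local location-scale effects.

For a vector $x$, let $x^{\mathcal C}$ be the piecewise linear function through $(0,0)$, $(1,0)$ and the points $(\tau_j,x_j)$ with $j\in\mathcal C$. Put $L=\lceil\log_2(4N)\rceil$, and let $I$ range over the open dyadic intervals of lengths $1,\dots,2^{1-L}$. Writing $I^-$ and $I^+$ for the halves of $I$, define
$$d_I(h)=\frac1{|I|}\Big(\int_{I^-}h-\int_{I^+}h\Big),\qquad\|h\|^2=\Big(\int_0^1h\Big)^2+\sum_Id_I(h)^2.$$
The *multiscale weighting* is given by the quadratic form $T_{\mathcal C}=\|S^{\mathcal C}\|^2$.

**Theorem 5.** *Fix $r\ge2$. For all large $K$, with $A$ depending on $r$,*
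$$A^{-1}(\log K\log\log K)^{1/2}\le\rho^*(\mathcal G_r)\le A(\log K\log\log K)^{1/2}.$$
*The multiscale weighting satisfies the upper bound. It also has detection radius $O(\log K)$ over $\mathbb R^K$.*

*Proof of the lower bound.* Bisect the index interval $[0,N]$ repeatedly at integer midpoints. Lévy's construction writes $\varepsilon=\sum_a\xi_av_a$, where the $v_a$ are tent functions on the resulting intervals. At most $L$ of them are nonzero at any index.

Let $J$ be uniform and $g=sK^{1/2}\Delta^{1/2}e_J$, so that $E(gg^\top)=s^2\Delta$. To see that $g\in\mathcal G_2$, use
$$\Delta^{1/2}=\frac2\pi\int_0^\infty(\Delta^{-1}+x^2I_K)^{-1}\,dx.$$
Column $J$ of the integrand, extended by zero at both ends, is nonnegative and convex on each side of $J$. It therefore increases up to $J$ and decreases afterwards.

Apply Lemma 2 with $q=0.1/L$ and $s^2=0.1qt^2$. Here $t^2\sim2\log L$, and the rejection probability is at most $0.5+o(1)$. By (4), (5) and Markov's inequality, $g_J\ge(s/4)\log K$ for all but a vanishing fraction of indices. One of these indices has power below $0.7$, and $s\log K$ has the required order. ∎

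*Proof of the upper bound.* We must control $T_{\mathcal C}-c_{\mathcal C}$ for all subsets at once.

*Step 1: pointwise control.* The average of $h$ over a dyadic interval of length $2^{-L}$ is $\int h$ plus a signed sum of $L$ coefficients. It is thus at most $(L+1)^{1/2}\|h\|$ in absolute value. Suppose $h=x^{\mathcal C}$. Extrapolating linearly from the two nearest such intervals inside a grid cell gives
$$\|h\|_\infty\le4(L+1)^{1/2}\|h\|.\tag{8}$$

*Step 2: an event of high probability.* Write $\varepsilon_j=W(\tau_j)$. Let $O_I$ be the oscillation of $W$ on the concentric triple of $I$, intersected with $[0,1]$. Put
$$V_I=\sum_{I'\subseteq I}\{d_{I'}(W)^2-Ed_{I'}(W)^2\},\qquad X_I=\frac{O_I^2+|V_I|}{|I|}.$$
By comparison with Brownian motion, the coefficients of intervals of a common length $u$ have covariance at most $u$ times the identity. Their contribution to $V_I$ has variance at most $2u|I|$. Summing standard deviations gives $\operatorname{var}V_I\le A|I|^2$.

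Since $V_I$ is a centred Gaussian quadratic form, the $X_I$ have uniformly exponential tails. By Markov's inequality, there is an event of probability at least $1-\alpha'$ on which $W$ has Hölder-$1/3$ constant at most $A$ and
$$\sum_I|I|(X_I-A\log L)_+\le A,\qquad\sum_{|I|\ge L^{-3}}O_I^2\le A\log L.\tag{9}$$
We work on this event. The first inequality implies that
$$\sum_I\omega_IX_I\le A\log L\quad\text{whenever }0\le\omega_I\le A|I|\text{ and }\sum_I\omega_I\le A.\tag{10}$$

Fix $\mathcal C$, and call the components of $(0,1)\setminus\{\tau_j:j\in\mathcal C\}$ *gaps*. For each gap $G$, choose $I_G$ meeting $G$ with $|G|\le|I_G|<2|G|$. The oscillation of $W$ on $G$ is at most $O_{I_G}$, and each interval is chosen by at most three gaps.

Expectations below are taken with $\mathcal C$ fixed. Since $W^{\mathcal C}=E(W\mid\varepsilon_{\mathcal C})$, the variable $\|W^{\mathcal C}\|^2$ differs from $E(\|W\|^2\mid\varepsilon_{\mathcal C})$ by a constant. Its variance is therefore bounded, and
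$$c_{\mathcal C}\le E\|W^{\mathcal C}\|^2+A\le AL.\tag{11}$$
Together with (8), this proves the claim about $\mathbb R^K$.

*Step 3: the noise term.* We show that
$$\|W^{\mathcal C}\|^2-E\|W^{\mathcal C}\|^2\ge-A\log L.\tag{12}$$
The centred integral term is at least $-1$. If $I$ lies in a gap $G$, then $Ed_I(W^{\mathcal C})^2\le|I|^2/|G|$. These bounds sum to at most $2$.

Call the remaining intervals active. For them we use $Ed_I(W^{\mathcal C})^2\le Ed_I(W)^2$. The sum of $d_I(W)^2-Ed_I(W)^2$ over active intervals equals $V_{(0,1)}$ minus the sum of $V_I$ over maximal inactive intervals. The latter intervals are disjoint, so (10) bounds this sum below by $-A\log L$.

It remains to bound the sum of $d_I(W)^2-d_I(W^{\mathcal C})^2$ over active intervals from above. An active interval that meets a longer gap contains an endpoint of that gap. Such intervals have total length at most $4$, and each contributes at most $|I|X_I$, so (10) applies.

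Any other active interval meets only gaps with $|G|\le|I|$. It contributes at most
$$2O_I|d_I(W-W^{\mathcal C})|\le\frac{2O_I}{|I|}\sum_{G\cap I\ne\emptyset}|G|O_{I_G}\le2\sum_{G\cap I\ne\emptyset}\frac{|G|^{3/2}}{|I|^{1/2}}(X_I+X_{I_G}).$$
The weights $|G|^{3/2}|I|^{-1/2}$ sum to at most $3|I|$ for fixed $I$, and to at most $7|G|$ for fixed $G$. Another use of (10) proves (12).

*Step 4: the cross term.* Let $h=g^{\mathcal C}$ with $g\in\mathcal G_r$. By (8), its total variation is at most $4r\|h\|_\infty\le AL^{1/2}\|h\|$. This also bounds $\sum|d_I(h)|$ at each length. Interpolation increases the Hölder constant by at most a factor of three, so
$$\sum_{|I|<L^{-3}}|d_I(h)\,d_I(W^{\mathcal C})|\le AL^{-1/2}\|h\|.$$
For the longer intervals, we use
$$|d_I(W^{\mathcal C})|\le3O_I+\sum_{G\cap I\ne\emptyset,\ |G|>|I|}O_{I_G}|I|/|G|.$$
The sum has at most two terms. For fixed $G$, the factors $|I|^2/|G|^2$ sum to at most $6$. Hence (9) gives
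$$\Big(\int W^{\mathcal C}\Big)^2+\sum_{|I|\ge L^{-3}}d_I(W^{\mathcal C})^2\le A\log L.$$
By the Cauchy–Schwarz inequality, $|\langle h,W^{\mathcal C}\rangle|\le A(\log L)^{1/2}\|h\|$.

Combining this with (11) and (12), we have for all $\mathcal C$
$$T_{\mathcal C}-c_{\mathcal C}\ge\|h\|^2-A(\log L)^{1/2}\|h\|-A\log L.$$
By (8), the right side is positive for every $\mathcal C\ni j$ once $|g_j|$ exceeds a large multiple of $(L\log L)^{1/2}$. ∎

A known bound on the slope changes the answer. Suppose $g^{\mathcal K}$ is $\Lambda$-Lipschitz, and take $T_{\mathcal C}=\int(S^{\mathcal C})^2$. Then $\int(g^{\mathcal C})^2\ge|g_j|^3/(3\Lambda)$ for $j\in\mathcal C$, while $|W^{\mathcal C}|\le\|W\|_\infty$. The detection radius is thus $O(\Lambda^{1/3})$ for every $K$.

## 6 Diagonal and inverse-covariance weighting

The weights proposed by De Santis et al. (2025) are either diagonal or equal to the inverse covariance. For these, a loss of power occurs at a fixed smooth alternative, even when extreme quantiles are excluded.

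**Theorem 6.** *Take $K$ equally spaced levels in $[a,b]\subset(0,1)$. Let $S(\tau)=g(\tau)+W(\tau)$ for a fixed Lipschitz function $g$. Let $p_K$ be the probability that the closed test rejects at least one $H_j$.*

*(i) If $B_{\mathcal C}=\operatorname{diag}\{w(\tau_j):j\in\mathcal C\}$ with $w$ continuous and positive, then*
$$\limsup p_K\le\mathrm{pr}\big[\,|S(\tau)|\ge\Phi^{-1}(1-\alpha/2)\{\tau(1-\tau)\}^{1/2}\text{ for all }\tau\in[a,b]\,\big].$$

*(ii) If $B_{\mathcal C}=\Delta_{\mathcal C}^{-1}$, then $p_K\to0$.*

*Proof.* (i) Fix a path that violates the displayed inequality at some $t$. Let $c(U)$ be the $1-\alpha$ quantile of the average of $wW^2$ over an interval $U\ni t$. As $U$ shrinks, $c(U)$ tends to $w(t)t(1-t)\{\Phi^{-1}(1-\alpha/2)\}^2$. We can therefore fix $U$ on which the average of $wS^2$ is below $c(U)$.

Let $\mathcal C_0$ index the levels in $U$. Convergence of Riemann sums gives $\liminf(c_{\mathcal C_0}-T_{\mathcal C_0})/|\mathcal C_0|>0$. Adding any index $j$ does not lower the critical value, and it raises the statistic by at most $\sup wS^2$. All hypotheses are thus retained for large $K$. Fatou's lemma completes the argument.

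(ii) The statistic $T_{\mathcal K}$ is chi-squared with bounded noncentrality, so $T_{\mathcal K}=K+O_p(K^{1/2})$. Let $u$ be the grid spacing. For even $i<K$, put
$$\xi_i=(2/u)^{1/2}\{S_i-(S_{i-1}+S_{i+1})/2\}.$$
These variables are independent and normal, with unit variance and uniformly vanishing means. By (7), deleting $i$ lowers the statistic by $\xi_i^2$.

Given $j$, delete all such $i\ne j$ with $\xi_i^2>1$. The remaining set satisfies
$$T_{\mathcal C}-|\mathcal C|\le T_{\mathcal K}-K-\sum_i(\xi_i^2-1)_++\max_i\xi_i^2.$$
The right side does not depend on $j$. It is negative with probability tending to one, since the sum has order $K$. Finally, $c_{\mathcal C}\ge|\mathcal C|$ by (1). ∎

In case (i), if the effect vanishes at a single level, the limiting power is at most $\alpha$, however large the effect is elsewhere.

## 7 A minimax procedure

We finally drop all restrictions on the form of the procedure. Return to the grid $\tau_j=j/(K+1)$. Let $w$ be a continuous positive function with
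$$\mathrm{pr}\{|W(\tau)|\le w(\tau)\text{ for all }\tau\in[0,1]\}=1-\alpha.$$
The *band* rejects $H_j$ when $|S_j|>w(\tau_j)$. For any procedure $\varphi$, possibly randomized, define
$$\Pi(\varphi)=\inf_{g\in\mathbb R^K}\mathrm{pr}_g\{\varphi\text{ rejects every }H_j\text{ with }|g_j|>2w(\tau_j)\}.$$
On the event $|W|\le w$, the band makes no false rejection and finds all these effects. It therefore controls the FWER and has $\Pi\ge1-\alpha$.

**Theorem 7.** *Let the supremum range over all procedures with strong FWER control at level $\alpha$. Then $\lim_{K\to\infty}\sup_\varphi\Pi(\varphi)=1-\alpha$.*

*Proof.* We use a diffuse prior, in the spirit of the Hunt–Stein argument, and hide true hypotheses inside it. Fix distinct $t_1,\dots,t_m\in(0,1)$ and $\kappa>0$. We take $R$ large, then $M$ large, and finally $K$ large. None of these choices depends on $\varphi$.

Let cluster $b$ contain the $M$ levels nearest to $t_b$. Define a random vector $Y$ from independent components, as follows. Draw $Z_b$ uniformly from $[-R,R]$. In cluster $b$, let $Y_i-Z_b$ be uniform on $[-2R,2R]$. Outside the clusters, let $Y_i$ be uniform on $[-K^2,K^2]$. Take $Y$ independent of $W$.

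If $g$ has the law of $Y$, then $(S,W)$ is within total variation distance $\kappa$ of $(Y,W)$. Indeed, given $W$, shifting each $Z_b$ by $W(t_b)$ costs at most $m\|W\|_\infty/R$. The remaining shifts have expected cost $o(1)$ as $K\to\infty$.

Apply $\varphi$ to $Y$. Let $\mathcal E$ be the event that it retains a hypothesis in every cluster. On $\mathcal E$, take the shortest interval containing the retained values $Y_i$ in cluster $b$, and let $u_b$ be its half-length. Let $\mathcal B$ be the product of these intervals. Define $\Psi$ as in (F4) for the vector $\{W(t_b)\}$, and put $v_b=w(t_b)+\kappa$.

We first use the power requirement. If no large effect is missed, every retained index satisfies $|S_i-W(\tau_i)|\le2w(\tau_i)$. Replace $S$ by $Y$ and use the continuity of $W$ and $w$. Except with probability $2\kappa$, this confines each $W(t_b)$ to an interval of half-length $2v_b-u_b$ determined by $Y$ and the decision. By (F4),
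$$\Pi(\varphi)\le E\{\Psi(2v-u)1_{\mathcal E}\}+\mathrm{pr}(\mathcal E^c)+2\kappa.\tag{13}$$

We next use error control. Modify the prior by setting $g=0$ on an independent uniform transversal $\mathcal C$. Up to total variation $\kappa+o(1)$, the pair $(S,\mathcal C)$ is obtained by overwriting $Y_{\mathcal C}$ with $\{W(t_b)\}$. This vector has a bounded continuous density $p$, and it lies in $[-R,R]^m$ except with probability $\kappa$.

On that event the overwritten values lie in the supports of their clusters. Their joint law with the other coordinates then has density at most $(4R)^mp(Y_{\mathcal C})$ relative to the law of $(Y,\mathcal C)$. All hypotheses in $\mathcal C$ must be retained with probability at least $1-\alpha$, so
$$1-\alpha\le3\kappa+E\Big\{1_{\mathcal E}\,M^{-m}\sum_{\mathcal C}(4R)^mp(Y_{\mathcal C})\,1(Y_{\mathcal C}\in\mathcal B)\Big\}.$$
Apply the Glivenko–Cantelli theorem in each cluster, given $Z$. The normalized sum is bounded, and its difference from $\int_{\mathcal B}p$ tends to zero as $M\to\infty$, uniformly over boxes within the supports. By (F4),
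$$1-\alpha\le E\{\Psi(u)1_{\mathcal E}\}+4\kappa.\tag{14}$$

Put $z=\Phi^{-1}\{\Psi(v)\}$, which is nonnegative. If $\Psi(u)$ and $\Psi(2v-u)$ are positive, Ehrhard's inequality shows that their images under $\Phi^{-1}$ sum to at most $2z$. Since $\Phi(z+x)+\Phi(z-x)\le2\Phi(z)$ for every $x$,
$$\Psi(u)+\Psi(2v-u)\le2\Psi(v).$$
This also holds when either term vanishes, because $2\Psi(v)\ge1$. Adding (13) and (14) gives
$$1-\alpha+\Pi(\varphi)\le2\Psi(v)+6\kappa.$$
Let $\kappa\to0$, and then let the points $t_b$ become dense. Continuity of the paths gives $\Psi(v)\to1-\alpha$. ∎

The proof uses only continuity and nonsingularity, so it also applies to the processes of Theorem 3. The step-down version of the band is a closed test that rejects at least as much, and it shares the minimax property.

## 8 Discussion

Weights that are good for a global test can be poor once the test is closed, because closure searches for the subset on which the data look least significant. The square-root and multiscale weightings limit this loss to the smallest possible order. For rank-scores, even that order exceeds the Bonferroni penalty. When many quantiles are tested and no bound on the slope of the effect is available, the results favour local tests based on a maximum.

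These conclusions concern fine grids, and apart from Theorem 6 they concern worst-case power. They are compatible with the gains that De Santis et al. (2025) observe on a few quantiles. The factor $(\log\log K)^{1/2}$ in Theorem 5 is also small for any practical $K$.

Three gaps remain. The constants in Theorem 4 differ by a factor of $3/2$, and the bounds of Theorem 2 differ by a logarithm. Theorem 7 gives the exact minimax power only at the effect size where the two familywise error probabilities are equal.
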